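\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\vvv}{{|\!|\!|}}
\newcommand{\A}{\mathcal A}
\newcommand{\sA}{\mathsf A}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\D}{\mathbb D}

\title{On Devil's staircases for rescaled sets of matrices and the finiteness property for rotated sets of $2\times2$ matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

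\begin{document}
\maketitle

\begin{abstract}
The joint spectral radius of a finite set of matrices measures the fastest exponential growth of their products. Morris and Sidorov showed that in certain one-parameter families of pairs of $2\times2$ matrices with Sturmian extremal sequences, the optimal proportion of each matrix is rational, and a periodic product is optimal, outside a set of parameters of Hausdorff dimension zero. We prove two theorems of this kind with no hypothesis on the extremal sequences. First, take any finite set of complex $d\times d$ matrices with nonzero joint spectral radius, and multiply some of them by a positive parameter. Their optimal proportion is then rational and locally constant outside a closed set of dimension zero. Second, take finitely many real $2\times2$ matrices with positive determinant, no two of which differ on the left or on the right by a multiple of a rotation, and compose them all with the rotation through an angle $\theta$. A periodic product is then optimal for every $\theta$ outside a set of dimension zero. It follows that for every $m$, almost every $m$-tuple of real $2\times2$ matrices with positive determinants has the Lagarias--Wang finiteness property.
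\end{abstract}

\section{Introduction}

Let $\rho(A)$ denote the spectral radius of a square matrix $A$. The \emph{joint spectral radius} of a tuple $\sA=(A_1,\ldots,A_m)$ of $d\times d$ matrices is
\[
\varrho(\sA):=\lim_{n\to\infty}\max_{i_1,\ldots,i_n}\|A_{i_n}\cdots A_{i_1}\|^{1/n},
\]
and $\sA$ has the \emph{finiteness property} if $\varrho(\sA)=\rho(A_{i_k}\cdots A_{i_1})^{1/k}$ for some product. Lagarias and Wang \cite{LW} conjectured that this property always holds. Bousch and Mairesse \cite{BM} found counterexamples, and an explicit one was given in \cite{HMST}. Li has recently found a counterexample with entries in $\{0,1\}$; see the account in \cite{Sun}. It is still expected that counterexamples are rare, and Maesumi \cite{Ma} conjectured that they form a set of Lebesgue measure zero.

The model result in this direction is due to Morris and Sidorov \cite{MS}. They consider pairs $(A_1,\alpha A_2)$ of non-negative $2\times2$ matrices whose fastest growth is assumed to occur along Sturmian sequences for every $\alpha$. They prove that the optimal proportion of the second matrix is a Devil's staircase in $\alpha$, which is irrational only on a set of Hausdorff dimension zero. A Sturmian sequence of rational slope is periodic, so the finiteness property holds outside the same set. The Sturmian description has since been extended to open sets of pairs \cite{JP,OR}, and Laskawiec \cite{La} has described the optimal products on a large part of the space of real $2\times2$ pairs. These results depend on identifying the extremal sequences. Even for $2\times2$ pairs such sequences need not be Sturmian \cite{BL}, and for larger tuples no classification is available.

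In this paper we recover both conclusions of \cite{MS} without identifying the extremal sequences. Firstly, we show that the locking of the optimal proportion at rational values is universal. It occurs under rescaling for every tuple with nonzero joint spectral radius, in every dimension, and the exceptional set again has dimension zero. The proof is short. It combines the convex analysis of \cite{MS} with an approximation theorem of Morris \cite{Mo}, which rests on work of Bressaud and Quas \cite{BQ}. For related results in Aubry--Mather theory see \cite{SX}.

Rational proportions do not imply periodicity in general (Example~\ref{ex:plateau}). Our second and deeper result obtains periodicity itself, by rotating the matrices instead of rescaling them. It applies to any number of real $2\times2$ matrices with positive determinant which satisfy an explicit non-degeneracy condition, and it proves Maesumi's conjecture for $2\times2$ matrices with positive determinant. No invariant cone is assumed, and the matrices may have non-real eigenvalues.

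The second proof shows that, outside a set of angles of dimension zero, a counterexample has extremal sequences generated by an interval exchange. This forces an analytic equation in the angle, and we show that the equation is never an identity. This order of argument follows the work of Gao, Shen and Zhang \cite{GSZ} on expanding circle maps, where the perturbations may be chosen from a function space. The use of extremal norms to order invariant directions is close to that of Bochi and Rams \cite{BR}. They assume a non-overlapping condition, whose analogue we have to prove. We also use Herman's complexification of the angle \cite{He} and Kotani's theory \cite{Ko}, which was developed for rotated cocycles in \cite{AK}.

We do not prove generic finiteness when negative determinants are allowed, or when $d\geq3$.

\section{Notation and statement of results}

For a word $w=w_1\cdots w_n$ over $\{1,\ldots,m\}$ we put $|w|:=n$ and $\A(w):=A_{w_n}\cdots A_{w_1}$. For a sequence $x$ we put $\A(x,n):=\A(x_1\cdots x_n)$. We call $x$ \emph{weakly extremal} if $\|\A(x,n)\|^{1/n}\to\varrho(\sA)$, and \emph{strongly extremal} if $\inf_n\varrho(\sA)^{-n}\|\A(x,n)\|>0$. The tuple is \emph{irreducible} if its matrices have no common invariant subspace other than the trivial ones. An irreducible tuple has an \emph{extremal norm}, that is, a norm with $\vvv A_i\vvv\leq\varrho(\sA)$ for every $i$. For this fact and for the continuity of $\varrho$ see \cite{Ju}.

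Our first result allows several parameters.

\begin{theorem}\label{th:scale}
Let $\sA=(A_1,\ldots,A_m)$ be complex $d\times d$ matrices with $\varrho(\sA)>0$, and let $\kappa_1,\ldots,\kappa_m\in\Z^p$. For $t\in\R^p$ put $\sA_t:=(e^{\langle t,\kappa_i\rangle}A_i)_{i=1}^m$. There exist an open set $U\subseteq\R^p$ with $\dim_H(\R^p\setminus U)\leq p-1$ and a locally constant function $\mathfrak r\colon U\to\Q^p$ with the following properties.
\begin{enumerate}
\item On $U$ the function $\log\varrho(\sA_t)$ is locally affine with gradient $\mathfrak r(t)$.
\item If $t\in U$ and $x$ is weakly extremal for $\sA_t$, then $\frac1n\sum_{j=1}^n\kappa_{x_j}\to\mathfrak r(t)$.
\item If $\sA$ is irreducible, $t\in U$ and $x$ is strongly extremal for $\sA_t$, then $\sum_{j=1}^n\kappa_{x_j}-n\mathfrak r(t)$ is bounded.
\item If $p=1$ and $\gamma$ is irrational, then there is at most one $t\in\R$ for which $\sA_t$ has a weakly extremal sequence with $\frac1n\sum_{j=1}^n\kappa_{x_j}\to\gamma$.
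\end{enumerate}
\end{theorem}

Taking $p=1$, $(\kappa_1,\kappa_2)=(0,1)$ and $\alpha=e^t$ gives the results of \cite{MS} on preimages of irrational points, now for arbitrary pairs with $\varrho>0$ in any dimension. In this generality the staircase may have jumps, and it may have only finitely many steps.

\begin{corollary}\label{co:scale}
Let $m\geq2$ and $d\geq1$. The following holds for almost every $m$-tuple of real (or of complex) $d\times d$ matrices, and also on a dense open set of tuples. There are rational numbers $\gamma_1,\ldots,\gamma_m$ such that every strongly extremal sequence satisfies
\[
\#\{1\leq j\leq n\colon x_j=i\}=\gamma_in+O(1),\qquad i=1,\ldots,m.
\]
\end{corollary}

Let $R_\theta$ be the rotation of $\R^2$ through the angle $\theta$. The main result of the paper is the following.

\begin{theorem}\label{th:rotate}
Let $A_1,\ldots,A_m$ be real $2\times2$ matrices with positive determinants. Suppose that for $i\neq j$ neither $A_j^{-1}A_i$ nor $A_iA_j^{-1}$ is a scalar multiple of a rotation. Then the set of $\theta\in\R$ for which
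\[
\sA^\theta:=(R_\theta A_1,\ldots,R_\theta A_m)
\]
does not have the finiteness property has Hausdorff dimension zero.
\end{theorem}

\begin{corollary}\label{co:rotate}
For every $m$, Lebesgue almost every $m$-tuple of real $2\times2$ matrices with positive determinants has the finiteness property.
\end{corollary}

\begin{proof}
The tuples without the finiteness property form a Borel set, and those which violate the non-degeneracy condition form a null set. Each map $\sA\mapsto\sA^\theta$ preserves Lebesgue measure, so the result follows from Fubini's theorem.
\end{proof}

Theorem~\ref{th:scale} is proved in \S3. The proof of Theorem~\ref{th:rotate} is independent of it and occupies \S\S4--7.

\section{Convex analysis and the ratio function}

We use the following result \cite[Theorem~1.2]{Mo}.

\begin{theorem}[Morris]\label{th:morris}
If $\sA$ is a finite set of complex $d\times d$ matrices, then for every $K\geq1$,
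\[
\varrho(\sA)-\max_{1\leq|w|\leq n}\rho(\A(w))^{1/|w|}=O(n^{-K}).
\]
\end{theorem}

The implied constant depends on $\sA$ and $K$, and we shall not need any control over it.

\begin{proof}[Proof of Theorem~\ref{th:scale}]
The function $\beta(t):=\log\varrho(\sA_t)$ is finite. It is convex, being a limit of maxima of affine functions. For $\gamma\in\Q^p$ let $\ell_\gamma$ be the largest affine function of gradient $\gamma$ lying below $\beta$, with $\ell_\gamma:=-\infty$ if there is none. The set $K_\gamma:=\{\beta=\ell_\gamma\}$ is closed and convex. Let $U$ be the union of the interiors of these sets, and put $\mathfrak r:=\gamma$ on the interior of $K_\gamma$. Then (i) holds. The boundary of a convex set has dimension at most $p-1$, so to bound $\dim_H(\R^p\setminus U)$ it suffices to consider $E_0:=\R^p\setminus\bigcup_\gamma K_\gamma$.

Call $|w|^{-1}\sum_j\kappa_{w_j}$ the ratio of the word $w$, and let $Q_n$ be the set of ratios of words of length at most $n$. This set has $O(n^{p+1})$ elements, any two of which are at least $n^{-2}$ apart. If $w$ has ratio $\gamma$ and $\rho(\A(w))>0$, then
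\[
t\mapsto |w|^{-1}\log\rho(\A(w))+\langle t,\gamma\rangle
\]
lies below $\beta$, and hence below $\ell_\gamma$.

Fix $t\in E_0$ and choose $\gamma_n\in Q_n$ to maximise $\ell_{\gamma_n}(t)$. Applying Theorem~\ref{th:morris} to $\sA_t$, we find that for every $K$,
\[
0<\beta(t)-\ell_{\gamma_n}(t)\leq n^{-K}\quad\text{for all large }n.
\]
In particular $\gamma_n\neq\gamma_{n+1}$ infinitely often. For large $n$ of this kind, $t$ lies within $\delta_n:=4n^{2-K}$ of the hyperplane $\{\ell_{\gamma_n}=\ell_{\gamma_{n+1}}\}$. Pairs of elements of $Q_{n+1}$ define $O(n^{2p+2})$ such hyperplanes. Inside a fixed bounded set, their $\delta_n$-neighbourhoods are covered by $O(n^{2p+2}\delta_n^{1-p})$ balls of radius $\delta_n$. Given $\varepsilon>0$, the series $\sum_n n^{2p+2}\delta_n^{\varepsilon}$ converges if $K$ is large. Thus $E_0$ has zero Hausdorff measure in dimension $p-1+\varepsilon$, as required.

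Passing from $\sA_t$ to $\sA_{t+h}$ multiplies the $n$th product along $x$ by $\exp\langle h,\sum_{j\leq n}\kappa_{x_j}\rangle$. If $x$ is weakly extremal for $\sA_t$, then every limit point $\gamma$ of its ratios therefore satisfies $\beta(t+h)\geq\beta(t)+\langle h,\gamma\rangle$ for all $h$. That is, $\gamma$ is a subgradient of $\beta$ at $t$, which proves (ii). If $p=1$ and $\gamma$ is a subgradient at two points, then $\beta$ has slope $\gamma$ between them. Since $U$ is dense, $\gamma$ is rational, and (iv) follows.

Under the hypotheses of (iii), each $\sA_{t+h}$ is irreducible and so has an extremal norm. For small $h$ the same comparison gives
\[
n\beta(t)+\Big\langle h,\sum_{j\leq n}\kappa_{x_j}\Big\rangle\leq n\beta(t+h)+O(1)=n\beta(t)+n\langle h,\mathfrak r(t)\rangle+O(1).
\]
Taking for $h$ small positive and negative multiples of the coordinate vectors proves (iii).
\end{proof}

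\begin{proof}[Proof of Corollary~\ref{co:scale}]
Let $\kappa_1,\ldots,\kappa_m$ be the standard basis of $\Z^m$. For $\gamma\in\Q^m$ and $k\geq1$, the tuples satisfying $\varrho(\sA_t)=e^{\langle t,\gamma\rangle}\varrho(\sA)$ for all $\|t\|\leq1/k$ form a closed set. Let $\mathcal L$ be the union of these countably many closed sets. For every $\sA$, the set $\{t\colon\sA_t\in\mathcal L\}$ contains a dense open set of full measure. By Fubini's theorem there is a $t$ for which $\{\sA\colon\sA_t\in\mathcal L\}$ has full measure, so $\mathcal L$ has full measure. In the same way the Kuratowski--Ulam theorem shows that $\mathcal L$ is residual. A residual countable union of closed sets has dense interior. The irreducible tuples contain a dense open set of full measure, and the proof of (iii) applies at $t=0$ to every irreducible tuple in $\mathcal L$.
\end{proof}

\section{Rotated families: preliminaries}

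Until the end of \S7 we fix matrices as in Theorem~\ref{th:rotate}. Let $T$ be the shift on $\Sigma:=\{1,\ldots,m\}^{\Z}$. A \emph{subshift} is a nonempty closed set $Y\subseteq\Sigma$ with $TY=Y$. A function on $Y$ is \emph{H\"older} if fixing the coordinates $x_{-k},\ldots,x_k$ determines it up to an error exponentially small in $k$. Products of the matrices $R_\theta A_i$ are denoted by $\A_\theta$, and $\D$ is the open unit disc.

Identify $\R^2$ with $\{(\xi,\bar\xi)\colon\xi\in\C\}$. Writing $\tau_i:=\frac12\log\det A_i$ and $z=z_\theta:=e^{2i\theta}$, we have
\[
R_\theta A_j=e^{\tau_j-i\theta}M_j(z),\qquad
M_j(z):=\begin{pmatrix}z&0\\0&1\end{pmatrix}\begin{pmatrix}a_j&b_j\\ \bar b_j&\bar a_j\end{pmatrix},\qquad |a_j|^2-|b_j|^2=1.
\]
The non-degeneracy condition says exactly that the numbers $b_j/\bar a_j$ are distinct and that the numbers $\bar b_j/\bar a_j$ are distinct. We now allow $z$ to be complex. We regard $a,b,\tau$ as functions on $\Sigma$ by evaluating them at the letter $x_1$.

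\begin{lemma}\label{le:schur}
For $x\in\Sigma$ there are holomorphic maps $u(x,\cdot),s(x,\cdot)\colon\D\to\D$ such that
\begin{equation}\label{eq:us}
u\circ T=z\,\frac{au+b}{\bar bu+\bar a},\qquad z\,(s\circ T)=\frac{\bar b+\bar as}{a+bs}.
\end{equation}
Up to an error of at most $2|z|^k$, $u(x,z)$ is determined by $x_{1-k},\ldots,x_0$ and $s(x,z)$ is determined by $x_1,\ldots,x_k$. If $x_0\neq x_0'$ then $u(x,\cdot)\not\equiv u(x',\cdot)$, and if $x_1\neq x_1'$ then $s(x,\cdot)\not\equiv s(x',\cdot)$.
\end{lemma}

\begin{proof}
Read the first equation as a map $u\mapsto u\circ T$ and the second as a map $s\circ T\mapsto s$. Each is composed of an automorphism of $\D$ and multiplication by $z$. Each therefore preserves the holomorphic self-maps of $\D$, and raises by one the order to which two such maps agree at $0$. Iteration and the Schwarz lemma give existence and the error bound. The last assertion holds because $\partial_zu(x,0)=b_{x_0}/\bar a_{x_0}$ and $s(x,0)=-\bar b_{x_1}/\bar a_{x_1}$.
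\end{proof}

Equation \eqref{eq:us} says that the lines spanned by $(u,1)$ and $(1,s)$ are invariant. Fix $\sigma>1$ with $\sigma|b_j|<|a_j|$ for all $j$, and fix values of $\log\bar a_j$. Whenever $|u|\leq\sigma$ we put
\[
f_z(x):=\log\bar a+\log\big(1+\bar b\,u(x,z)/\bar a\big),
\]
using the principal branch in the second term. This function is uniformly bounded, and $M_{x_1}(z)$ sends $(u,1)$ to $e^{f_z}(u\circ T,1)$.

We call $z_\theta$ \emph{hyperbolic} for a subshift $Y$ if $\|\A_\theta(x,n)\|^2/\det\A_\theta(x,n)$ grows exponentially, uniformly for $x\in Y$. In that case there is a continuous invariant splitting $\R^2=E^u(x)\oplus E^s(x)$ over $Y$, in which growth along $E^s$ is exponentially smaller than growth along $E^u$; see \cite{BG}.

\begin{lemma}\label{le:chart}
Let $z_\theta$ be hyperbolic for $Y$. There are a subshift of finite type $X\supseteq Y$, an open disc $D\ni z_\theta$ and constants $C,\delta>0$ with the following properties. The functions $u,s$ extend continuously to $X\times(\D\cup D)$ and are holomorphic in $z$. On $X\times D$ they have modulus at most $\sigma$, and the error bound of Lemma~\ref{le:schur} holds with $Ce^{-\delta k}$ in place of $2|z|^k$.

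Moreover, for $x\in Y$ and $z=z_\theta$ we have $|u|=|s|=1$, and $(u,1)$ and $(1,s)$ span the complexifications of $E^u(x)$ and $E^s(x)$.
\end{lemma}

\begin{proof}
Real lines correspond to points of the unit circle. Take small closed discs of equal radius about the points representing $E^u(x)$. For some $n$, the $n$-step M\"obius map sends the disc at $x$ well inside the disc at $T^nx$, with derivative less than $1/2$. After moving the centres slightly, we may assume that they depend on finitely many coordinates. The conditions then involve only finitely many words of $Y$. They persist for $x$ in some subshift of finite type containing $Y$, and for complex $z$ near $z_\theta$. The nested images converge exponentially to an invariant direction which is holomorphic in $z$. Each of the discs meets $\D$, so for $|z|<1$ the limit is $u(x,z)$. The same argument applied to the inverse maps gives $s$.
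\end{proof}

A \emph{chart} is a triple $(X,D,\Gamma)$, where $X$ and $D$ have the properties in the first paragraph of the lemma and $\Gamma\subset D\cap\partial\D$ is a closed arc. We take $D$ and $\Gamma$ from fixed countable neighbourhood bases, so that there are countably many charts.

At a hyperbolic point $z$, equation \eqref{eq:us} becomes $u\circ T=zue^{-2i\Im f_z}$. Since $Y$ is totally disconnected we may write $u=e^{i\omega}$ with $\omega$ real and H\"older. Hence
\begin{equation}\label{eq:wind}
2\Im f_z=\arg z+\omega-\omega\circ T+2\pi g_z
\end{equation}
for a continuous function $g_z\colon Y\to\Z$.

We need two further elementary facts. The second is a weak form of the avalanche principle of Goldstein and Schlag \cite{GS}.

\begin{lemma}\label{le:sub}
Let $\mathcal F$ be a family of holomorphic functions on $D$ which is compact for locally uniform convergence and does not contain the zero function. There are $C,c>0$ such that for $G\in\mathcal F$ and $0<\varepsilon<1$, the set $\{z\in\Gamma\colon|G(z)|\leq\varepsilon\}$ is covered by $C$ arcs of length $\varepsilon^c$.
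\end{lemma}

\begin{proof}
Let $G_0\in\mathcal F$. Choose a closed disc in $D$ with $\Gamma$ in its interior and no zero of $G_0$ on its boundary. By Rouch\'e's theorem, all $G$ near $G_0$ have the same number $n$ of zeros $z_j$ in this disc. The maximum principle applied to $\prod_j(z-z_j)/G$ gives $|G(z)|\geq c_0\prod_j|z-z_j|$ there, with $c_0>0$ independent of $G$. This proves the claim near $G_0$, and compactness completes the proof.
\end{proof}

\begin{lemma}\label{le:aval}
Let $\lambda$ be sufficiently large. If $B_1,B_2,\ldots\in\mathrm{SL}_2(\R)$ satisfy $\|B_j\|\geq\lambda$ and $\|B_{j+1}B_j\|\geq\lambda^{-1/2}\|B_{j+1}\|\|B_j\|$ for all $j$, then $\|B_n\cdots B_1\|\geq(\sqrt\lambda/2)^n$.
\end{lemma}

\begin{proof}
Call $v\neq0$ $j$-good if $\|B_jv\|\geq\frac12\lambda^{-1/2}\|B_j\|\|v\|$. Let $e$ be a unit vector along the major axis of the image of the unit circle under $B_j$. The hypotheses give $\|B_{j+1}e\|\geq(\lambda^{-1/2}-\lambda^{-2})\|B_{j+1}\|$. If $v$ is $j$-good, the component of $B_jv/\|B_jv\|$ orthogonal to $e$ is at most $2\lambda^{-3/2}$, so $B_jv$ is $(j+1)$-good. Now start from a $1$-good vector and iterate.
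\end{proof}

\section{Separation of the invariant directions}

Let $E$ be the set of $\theta$ for which $\sA^\theta$ lacks the finiteness property. Fix $\theta\in E$ and write $\varrho:=\varrho(\sA^\theta)$. Triangular tuples have the finiteness property, so $\sA^\theta$ is irreducible over $\R$. Choose an extremal norm and define
\[
Y_\theta:=\{x\in\Sigma\colon \vvv\A_\theta(T^jx,n)\vvv=\varrho^n\text{ for all }j\in\Z,\ n\geq1\}.
\]
For every $n$ some product of length $n$ has norm $\varrho^n$, and its subwords inherit the corresponding equality. Thus $Y_\theta$ is a subshift. Since $\det A_i\leq\rho(R_\theta A_i)^2<\varrho^2$, the point $z_\theta$ is hyperbolic for $Y_\theta$.

\begin{lemma}\label{le:convex}
Let $x\in Y_\theta$, and let $v\in E^u(x)$ with $\vvv v\vvv=1$. Then $\vvv\A_\theta(x,n)v\vvv=\varrho^n$ for all $n$, and $v+E^s(x)$ is a supporting line of the unit ball. Under every invariant probability measure on $Y_\theta$, the distribution of $E^u(x)$ has no atoms.
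\end{lemma}

\begin{proof}
Normalise so that $\varrho=1$. Choose unit vectors $v_n$ with $\vvv\A_\theta(T^{-n}x,2n)v_n\vvv=1$. The vectors $\A_\theta(T^{-n}x,n)v_n$ have norm one, and their components in $E^s(x)$ tend to zero. Any limit point is therefore $\pm v$, and all its forward images have norm one. For $v'\in E^s(x)$ we obtain $\vvv v+v'\vvv\geq\lim_n\vvv\A_\theta(x,n)(v+v')\vvv=1$.

If there were an atom, Poincar\'e recurrence would give $x$ and $n\geq1$ with $E^u(T^nx)=E^u(x)$. Then $\A_\theta(x,n)v=\pm v$, contradicting $\theta\in E$.
\end{proof}

The function $\Re f_{z_\theta}+\tau$ is the logarithm of the Euclidean expansion along $E^u$. Comparing the Euclidean and extremal norms on $E^u$, we obtain a H\"older function $\psi$ such that
\begin{equation}\label{eq:cob}
\Re f_{z_\theta}+\tau=\log\varrho+\psi\circ T-\psi\quad\text{on }Y_\theta.
\end{equation}

We call $\theta\in E$ \emph{separated} if for all $x,x'\in Y_\theta$,
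\[
x_0\neq x_0'\ \Longrightarrow\ E^u(x)\neq E^u(x'),\qquad
x_1\neq x_1'\ \Longrightarrow\ E^s(x)\neq E^s(x').
\]
If $Y_\theta$ has positive entropy there are exponentially many ways in which separation might fail. The next proof shows that in this case it fails in almost as many ways as are available.

\begin{proposition}\label{pr:sep}
The set of $\theta\in E$ which are not separated has Hausdorff dimension zero.
\end{proposition}

\begin{proof}
We may fix a chart and consider only those $\theta$ with $Y_\theta\subseteq X$ and $z_\theta\in\Gamma$. For words $w,w'$ of length $k$, let $B(w,w')$ be the set of $z\in\Gamma$ for which some $x,x'\in X$ satisfy one of the following conditions:
\begin{enumerate}
\item they show $w,w'$ in positions $1,\ldots,k$, with $x_1\neq x'_1$ and $s(x,z)=s(x',z)$;
\item they show $w,w'$ in positions $1-k,\ldots,0$, with $x_0\neq x'_0$ and $u(x,z)=u(x',z)$.
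\end{enumerate}
The functions $s(x,\cdot)-s(x',\cdot)$ with $x_1\neq x_1'$, together with the functions $u(x,\cdot)-u(x',\cdot)$ with $x_0\neq x_0'$, form a compact family on $D$. By Lemma~\ref{le:schur} and analytic continuation, none vanishes identically. In each of (i) and (ii) the words determine the function up to $O(e^{-\delta k})$. Lemma~\ref{le:sub} therefore gives $c>0$, depending only on the chart, with the following property. If the circle is divided into $\lceil e^{ck}\rceil$ equal arcs, then each $B(w,w')$ meets a bounded number of them.

Fix $\varepsilon>0$. Suppose that $\theta$ is not separated, and let $h$ be the topological entropy of $Y_\theta$. We claim that for all large $k$,
\begin{equation}\label{eq:many}
z_\theta\in B(w,w')\quad\text{for at least $e^{2k(h-\varepsilon)}$ pairs of words of $Y_\theta$ of length $k$.}
\end{equation}
If $h=0$ this follows from the definition. If $h>0$, take an ergodic measure $\mu$ on $Y_\theta$ of entropy $h$, and condition it on the past $x^-=(x_j)_{j\leq0}$. The ergodic theorem, applied to the information function, gives
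\[
-\tfrac1k\log\mu([x_1\cdots x_k]\mid x^-)\to h\quad\text{almost surely}.
\]
Since $h>0$, for a set of pasts of positive measure there are two values of $x_1$ with positive conditional probability. For almost every such past and all large $k$, each of these two letters begins at least $e^{k(h-\varepsilon)}$ continuations of length $k$ in $Y_\theta$. Now $E^u(x)$ depends only on the past, and the unit ball has only countably many corners. By Lemma~\ref{le:convex}, almost every past therefore determines $E^s(x)$ for all of its continuations in $Y_\theta$. This proves \eqref{eq:many}.

Choose $j$ such that the set $W$ of words of $Y_\theta$ of length $j$ satisfies $h_W:=j^{-1}\log\#W\leq h+\varepsilon$. Divide the parameters into countably many classes according to $W$ and to the value of $k$ from which \eqref{eq:many} holds. Within one class, only $O(e^{2kh_W})$ pairs of words of length $k$ occur. Each of the corresponding sets $B(w,w')$ meets boundedly many arcs, whereas an arc containing some $z_\theta$ from the class meets at least $e^{2k(h_W-2\varepsilon)}$ of these sets. The class therefore meets $O(e^{4\varepsilon k})$ arcs, and has dimension at most $4\varepsilon/c$. Since $c$ does not depend on $\varepsilon$, the proof is complete.
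\end{proof}

\section{Interval exchanges}

By a \emph{labelled exchange} we mean a bijection $F$ of $[0,1)$ together with a partition into intervals $K_1,\ldots,K_q$ of the form $[y,y')$. We require that $F$ is a translation on each $K_j$, and that each $K_j$ carries a label in $\{1,\ldots,m\}$. Labels may be repeated. The \emph{itinerary} $\iota(t)\in\Sigma$ has as its $n$th entry the label at $F^{n-1}t$, and $Z_F$ denotes the closure of the set of itineraries. We call $F$ ergodic if it is ergodic for Lebesgue measure.

An ergodic exchange has no periodic point, since such a point would lie in an interval of points of the same period. Return times to any half-open interval are bounded, and by ergodicity the resulting towers cover $[0,1)$. Hence $Z_F$ is minimal.

\begin{proposition}\label{pr:iet}
If $\theta\in E$ is separated, there is an ergodic labelled exchange $F$ such that $Z_F$ is infinite and $Z_F\subseteq Y_\theta$.
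\end{proposition}

\begin{proof}
Let $\mu$ be an ergodic measure on $Y_\theta$, and let $\eta$ be the distribution of $E^u(x)$ on the projective line $\mathbb P^1$. Since $\eta$ has no atoms, its distribution function is a continuous monotone map $\pi\colon\mathbb P^1\to\R/\Z$ of degree one. The map $H(x):=\pi(E^u(x))$ sends $\mu$ to Lebesgue measure.

Consider the pairs consisting of a boundary point of the unit ball and a supporting line at that point, taken modulo $\pm1$. They form a topological circle $\mathcal C$ which projects monotonically onto $\mathbb P^1$. By Lemma~\ref{le:convex}, $x\mapsto(E^u(x),E^s(x))$ defines a continuous map from $Y_\theta$ to $\mathcal C$. By separation, the images of the sets $\{x_1=i\}$ are pairwise disjoint, and so are the images of the sets $\{x_0=i\}$. These images are compact. We can therefore cut $\mathcal C$ into finitely many arcs, on each of which $x_0$ and $x_1$ are constant. Projecting to $\R/\Z$ gives finite unions of intervals $I_i,J_i$ such that almost surely
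\[
x_1=i\iff H(x)\in I_i,\qquad x_0=i\iff H(x)\in J_i.
\]

By invariance of $\mu$, the projective action of $A:=R_\theta A_i$ sends the restriction of $\eta$ to $\pi^{-1}I_i$ to its restriction to $\pi^{-1}J_i$. This action preserves cyclic order. Fixing $o\in\mathbb P^1$, we find for almost every $x$ with $x_1=i$ that
\[
\mathrm{Leb}\big(I_i\cap[\pi(o),H(x)]\big)=\mathrm{Leb}\big(J_i\cap[\pi(Ao),H(Tx)]\big).
\]
This equation defines a piecewise translation of $I_i$ onto $J_i$ with finitely many pieces. Together these maps form an exchange $F$ with $H\circ T=F\circ H$ almost everywhere, and $F$ is ergodic because $\mu$ is. Give $I_i$ the label $i$. Then $x=\iota(H(x))$ almost surely, so $Z_F$ is the support of $\mu$. It is infinite because $\eta$ has no atoms.
\end{proof}

We next turn \eqref{eq:cob} into finitely many equations. The reduction of a function to one which is constant on the exchanged intervals is familiar from \cite{MMY}. Here it is elementary, because of the exponential estimates. The \emph{$k$-type} of $F$ consists of its permutation, its labels, and the signs of all sums $\sum_jn_j|K_j|$ with integers $|n_j|\leq10(k+1)$. For fixed $q$, these sign patterns are the faces of an arrangement of $O(k^q)$ hyperplanes in $\R^q$. The number of $k$-types thus grows at most polynomially in $k$.

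\begin{lemma}\label{le:class}
Let $F$ be an ergodic labelled exchange of $q$ intervals. There are a subspace $\mathcal N\subseteq\C^q$ defined over $\Q$, an integer $N\geq1$, and a linear map $\varphi\mapsto[\varphi]\in\C^q/\mathcal N$ on the H\"older functions $Z_F\to\C$, which commutes with complex conjugation and has the following properties.
\begin{enumerate}
\item If $\varphi$ depends only on $x_{-k},\ldots,x_k$, then $[\varphi]$ has a representative $\Pi_k\varphi$ of norm at most $C_q(k+1)^2\|\varphi\|_\infty$. The linear map $\Pi_k$ depends only on the $k$-type of $F$, and it sends integer-valued functions into $\Z^q$.
\item If $\varphi_k$ depends only on $x_{-k},\ldots,x_k$ and $\|\varphi_k-\varphi\|_\infty\to0$ exponentially, then $[\varphi_k]\to[\varphi]$.
\item If $c$ is constant and $\psi$ is H\"older, then $[c+\psi\circ T-\psi]=0$.
\item If $[\varphi]=0$, the Birkhoff averages of $\varphi$ converge uniformly to a constant. If $\varphi$ is also integer-valued, this constant lies in $N^{-1}\Z$.
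\end{enumerate}
\end{lemma}

\begin{proof}
We work with right-continuous step functions on $[0,1)$ having finitely many jumps. Call such a function \emph{trivial} if it equals $c+\psi\circ F-\psi$ for a constant $c$ and a step function $\psi$. Identify $\C^q$ with the functions which are constant on each $K_j$, and let $\mathcal N$ consist of the trivial ones. Triviality is preserved when a $\Q$-linear map $\C\to\Q$ is applied to the values of a function, so $\mathcal N$ is defined over $\Q$.

Let $\mathcal P$ be the set of left endpoints of the $K_j$, and let $\chi_y$ be the indicator function of $[y,1)$. For every $y$, the function $\chi_{Fy}\circ F-\chi_y$ is constant on each $K_j$, with values in $\{-1,0,1\}$. So is $\chi_y$ when $y\in\mathcal P$. If $y\in F^n\mathcal P$, it follows that $\chi_y$ differs by a trivial function from a vector in $\Z^q$ with entries of modulus at most $|n|+1$.

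If $\varphi$ is as in (i), the jumps of $\varphi\circ\iota$ lie in $\bigcup_{|n|\leq k+1}F^n\mathcal P$. Expand $\varphi\circ\iota$ in the functions $\chi_y$ and replace each of them by the vector just described. Where $y$ lies in several of the sets $F^n\mathcal P$, use the least admissible $n$. This defines $\Pi_k\varphi$ and $[\varphi]$. Induction on $|n|$ shows that the $k$-type determines the order of the points of $\bigcup_{|n|\leq2k+3}F^n\mathcal P$, and hence the whole construction. This proves (i). The polynomial bound in (i) shows that the limit in (ii) exists and does not depend on the approximations. We take it as the definition of $[\varphi]$. Property (iii) follows by approximating $\psi$.

If $[\varphi]=0$, then $\varphi_k\circ\iota$ is the sum of a trivial function and an element of $\C^q$ which tends to zero. The first assertion of (iv) follows. If $\varphi$ is integer-valued then it is locally constant, so $\varphi\circ\iota=c+\psi\circ F-\psi$ with $c$ and $\psi$ real. The step function $\chi:=e^{2\pi i\psi}$ satisfies $\chi\circ F=e^{-2\pi ic}\chi$. A jump of $\chi$ propagates forwards until it reaches $\mathcal P$, and backwards until it reaches $F\mathcal P$. Both must happen, since $\chi$ has finitely many jumps and $F$ has no periodic points. Every jump therefore lies on an orbit segment joining two points of $\mathcal P$, and there are only finitely many such segments. Hence $\chi$ takes at most $N_0$ values, where $N_0$ depends only on $F$. It follows that $e^{2\pi ic}$ has order at most $N_0$, and we take $N:=N_0!$.
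\end{proof}

\section{Rotated families: proof of Theorem~\ref{th:rotate}}

The following is a version of Kotani's theorem on potentials with finitely many values \cite{Ko}; compare \cite{AK}. We include the proof in the form we need.

\begin{lemma}\label{le:kotani}
Let $\nu$ be an invariant probability measure on $\Sigma$ with support $Z$. Put $\Phi(z):=\int f_z\,d\nu$ and $L:=\Re\Phi$ on $\D$. Then $L\geq0$. If the boundary values of $L$ vanish almost everywhere on an open arc, then $Z$ is finite.
\end{lemma}

\begin{proof}
Write $r=|z|\in(0,1)$, and let a prime on $u$ or $s$ denote composition with $T$. From \eqref{eq:us} we have
\begin{gather*}
|\bar bu+\bar a|^2=\frac{1-|u|^2}{1-|u'|^2/r^2},\qquad
|a+bs|^2=\frac{1-|s|^2}{1-r^2|s'|^2},\\
(\bar bu+\bar a)(a+bs)=\frac{1-us}{1-u's'}.
\end{gather*}
Taking logarithms of moduli and integrating gives
\begin{equation}\label{eq:L}
2L=\int\log\frac{1-|u|^2}{1-|u|^2/r^2}\,d\nu=\int\log\frac{1-r^2|s|^2}{1-|s|^2}\,d\nu\geq0.
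\end{equation}
Next put $v:=(u,1)^{\mathsf T}$ and $v^*:=(-s,1)/(1-us)$. We have $v^*v=1$, $M_{x_1}v=e^{f_z}v\circ T$ and $(v^*\circ T)M_{x_1}=e^{f_z}v^*$. Differentiate the second relation in $z$, apply $v^*\circ T$ and divide by $e^{f_z}$. The terms involving $\partial_zv$ cancel on integration. Since $z\partial_zM_j=\mathrm{diag}(1,0)M_j$, we obtain
\begin{equation}\label{eq:der}
z\,\partial_z\Phi=-\int\frac{us}{1-us}\,d\nu.
\end{equation}

For $0\leq y<1$, the inequality of arithmetic and geometric means gives
\[
\log\frac{1-r^2y}{1-y}=\sum_{n\geq1}\frac{1-r^{2n}}ny^n\geq(1-r^2)\sum_{n\geq1}(ry)^n.
\]
Apply this to both integrals in \eqref{eq:L}, and put $P:=u/\sqrt r$ and $Q:=\sqrt r\,s$. Together with \eqref{eq:der} this yields
\[
\frac{2L}{1-r^2}+r\,\partial_rL\geq\frac12\int\sum_{n\geq1}|P^n-\bar Q^n|^2\,d\nu\geq\frac12\int|P-\bar Q|^2\,d\nu.
\]

Suppose that the boundary values of the bounded harmonic function $L$ vanish almost everywhere on an open arc $J$. Then $L$ extends across $J$ by reflection, so the left-hand side tends to zero along every radius ending in $J$. By Fatou's lemma and Fubini's theorem, $\nu$-almost every $x$ satisfies
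\[
u(x,\cdot)=\overline{s(x,\cdot)}\quad\text{almost everywhere on }J.
\]
Both sides depend continuously on $x$ in the weak-$*$ topology of $L^\infty(\partial\D)$, so the identity holds for every $x\in Z$. If $Z$ were infinite, it would have words of every length with two extensions to the right. By compactness it would contain $x,x'$ with the same past and with $x_1\neq x_1'$. The bounded holomorphic functions $s(x,\cdot)$ and $s(x',\cdot)$ would then agree almost everywhere on $J$, and hence on $\D$. This contradicts Lemma~\ref{le:schur}.
\end{proof}

Now let $\theta\in E$ be separated, and choose $F$ by Proposition~\ref{pr:iet}. Restricting all functions to $Z:=Z_F$, define
\[
\Lambda_\theta(z):=[f_z+\tau]\in\C^q/\mathcal N.
\]
By Lemmas~\ref{le:schur}, \ref{le:chart} and \ref{le:class}, this function is holomorphic on a connected open set containing $\D$ and all points which are hyperbolic for $Z$. By \eqref{eq:wind} and \eqref{eq:cob},
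\begin{equation}\label{eq:tune}
\Lambda_\theta(z_\theta)=i\pi[g_{z_\theta}].
\end{equation}
The following proposition is the core of the proof. Its first step uses the avalanche principle in the manner of Damanik and Lenz \cite{DL}.

\begin{proposition}\label{pr:nonconst}
The function $\Lambda_\theta$ is not constant.
\end{proposition}

\begin{proof}
Suppose that it is constant. By \eqref{eq:tune} we have $[\Re f_z+\tau]=0$ for every $z\in\D$. Let $\nu$ be an invariant probability measure on $Z$ which maximises $\int\tau\,d\nu$, and call the maximum $\tau_*$. Its support is $Z$, since $Z$ is minimal. Define $\Phi$ and $L$ as in Lemma~\ref{le:kotani}, and use the same letters for their boundary values.

\emph{Step 1: almost every $z\in\partial\D$ with $L(z)>0$ is hyperbolic for $Z$.}
For a word $w$ of $Z$ of length $n$, put $\tau(w):=\sum_j\tau_{w_j}$. Let $Q_w(z)$ be the lower right entry of $M_{w_n}(z)\cdots M_{w_1}(z)$. It is the product of the factors $\bar bu+\bar a$ obtained by running the recursion \eqref{eq:us} along $w$ from the initial value $0$. Thus $Q_w$ is a polynomial of degree at most $n$ with no zeros in $\overline\D$. On compact subsets of $\D$, $\log|Q_w|$ differs by $O(1)$ from a Birkhoff sum of $\Re f_z$. By Lemma~\ref{le:class}(iv),
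\begin{equation}\label{eq:conv}
\tfrac1n\big(\log|Q_w(z)|+\tau(w)\big)\to L(z)+\tau_*
\end{equation}
for each $z\in\D$, uniformly in $w$ as $n\to\infty$. The functions on the left are harmonic and uniformly bounded, so each of their Fourier coefficients on the circle converges. Factorising $Q_w$ shows that for $k\neq0$ the $k$th coefficient has modulus at most $1/|k|$. Hence \eqref{eq:conv} holds in $L^2(\partial\D)$, again uniformly in $w$. At $z=z_\phi$ its left-hand side equals $\frac1n\log\|\A_\phi(w)\|+O(1/n)$.

Every word of $Z$ of length $2n$ occupies positions $1-l,\ldots,2n-l$ of $\iota(y)$, for some $0\leq l<2n$ and some left endpoint $y$ of an interval $K_j$. To see this, move a point whose itinerary begins with the word to the left, until one of the first $2n$ points of its orbit is such an endpoint. Fix $\varepsilon>0$. Rounding $l$ down to a multiple of $\lceil\varepsilon n\rceil$ leaves $O(1/\varepsilon)$ words. It changes the logarithms of the norms associated with the word and with its two halves by $O(\varepsilon n)$. The number of remaining words is bounded independently of $n$, so we can apply convergence in measure to all of them and to their halves at once. Outside a set of $z_\phi$ whose measure tends to zero as $n\to\infty$, we obtain
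\[
\Big|\tfrac1{|w|}\log\|\A_\phi(w)\|-L(z_\phi)-\tau_*\Big|\leq C\varepsilon
\]
for \emph{all} words $w$ of $Z$ of length $n$ or $2n$. Here $C$ is independent of $\varepsilon$.

By the choice of $\tau_*$ we have $\tau(w)\leq|w|(\tau_*+o(1))$, uniformly in $w$. Let $\delta>0$, and take $\varepsilon$ small compared with $\delta$ and $n$ large. If $L(z_\phi)>\delta$ and the last display holds, then Lemma~\ref{le:aval} applies with $\lambda=e^{\delta n/2}$ to the matrices $e^{-\tau(w)}\A_\phi(w)$ of the successive $n$-blocks of any $x\in Z$. Thus $z_\phi$ is hyperbolic. Letting $n\to\infty$ and then $\delta\to0$ proves the claim.

\emph{Step 2: $L$ vanishes almost everywhere on an arc.}
If $z$ is hyperbolic for $Z$, then \eqref{eq:wind} and the constancy of $\Lambda_\theta$ give $[g_z-g_{z_\theta}]=0$. By Lemma~\ref{le:class}(iv), $N\int(g_z-g_{z_\theta})\,d\nu$ is an integer. Integrating \eqref{eq:wind}, we find a constant $c$ of modulus one such that
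\[
\zeta(z):=cz^{-N}e^{2N\Phi(z)}
\]
is real at every hyperbolic point. At almost every point of the circle, therefore, either $\zeta$ is real, or $L=0$ and $|\zeta|=1$. In both cases $\Delta:=\zeta+1/\zeta$ is real. Since $\Phi$ is bounded, $z^N\Delta$ is bounded and holomorphic in $\D$, and it is nonzero at $0$. Comparing Fourier coefficients shows that $\Delta$ is a real trigonometric polynomial of degree exactly $N$.

If $\zeta$ were real almost everywhere, the same reasoning would show that $z^N\zeta$ is a polynomial of degree $2N$ whose zeros are symmetric in the circle. This is impossible, because $z^N\zeta=ce^{2N\Phi}$ is bounded away from zero in $\D$. So $\zeta$ is non-real on a set of positive measure, and $|\Delta|<2$ almost everywhere on that set. By continuity $|\Delta|<2$ on an open arc. At almost every point of this arc $\zeta$ is not real, and hence $L=0$.

Lemma~\ref{le:kotani} now shows that $Z$ is finite, contradicting Proposition~\ref{pr:iet}.
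\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rotate}]
By Proposition~\ref{pr:sep} it suffices to consider separated $\theta\in E$. For each of these choose an exchange $F$ as above, and a chart with $Y_\theta\subseteq X$ and $z_\theta\in\Gamma$. By Proposition~\ref{pr:nonconst} there is a linear form $\ell$ on $\C^q$ with integer coefficients, vanishing on $\mathcal N$, such that $\ell\circ\Lambda_\theta$ is not constant on $D$. By \eqref{eq:tune} and Lemma~\ref{le:class}(i), there is an integer $n$ such that
\[
G_\theta:=\ell\circ\Lambda_\theta-i\pi n
\]
vanishes at $z_\theta$. Choose an integer $j\geq1$ with $\max_\Gamma|G_\theta|\geq1/j$. There are countably many possibilities for the chart and for $q,\ell,n,j$. We fix them all, and let $E'$ be the corresponding set of parameters.

For each word of $X$ of length $2k+1$, fix a point of $X$ which shows it in positions $-k,\ldots,k$. Evaluating $f_z+\tau$ at these points gives approximations $\varphi_{z,k}$ which are holomorphic in $z\in D$ and independent of $\theta$. The vector
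\[
\Pi_0\varphi_{z,0}+\sum_{k\geq1}\Pi_k(\varphi_{z,k}-\varphi_{z,k-1})
\]
represents $\Lambda_\theta(z)$. Its $k$th term is $O(k^2e^{-\delta k})$, with $\delta$ as in Lemma~\ref{le:chart}, and depends on $\theta$ only through the $k$-type of $F$. The functions $G_\theta$ with $\theta\in E'$ are therefore uniformly bounded on $D$. By Montel's theorem and the choice of $j$, their closure satisfies the hypotheses of Lemma~\ref{le:sub}.

If $\theta,\theta'\in E'$ give exchanges of the same $k$-type, then
\[
|G_\theta(z_{\theta'})|=|G_\theta(z_{\theta'})-G_{\theta'}(z_{\theta'})|=O(e^{-\delta k/2}).
\]
By Lemma~\ref{le:sub}, the points $z_{\theta'}$ belonging to one $k$-type are covered by boundedly many arcs of length $e^{-ck}$, for a fixed $c>0$. There are only polynomially many $k$-types, so $\dim_HE'=0$. This completes the proof.
\end{proof}

\section{Examples}

The first example shows that the conclusion of Theorem~\ref{th:scale} cannot be strengthened to the finiteness property.

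\begin{example}\label{ex:plateau}
Let $(B_1,B_2)$ be a pair of $2\times2$ matrices with joint spectral radius one and without the finiteness property \cite{BM,HMST}. Define two operators on $(\R^2)^3$ by
\[
A_1(v_0,v_1,v_2):=(v_2,B_1v_0,0),\qquad A_2(v_0,v_1,v_2):=(v_1,0,B_2v_0).
\]
A vector in the first summand either is annihilated or returns there after two steps, by $A_2A_1$ acting as $B_1$ or by $A_1A_2$ acting as $B_2$. Hence $\varrho(A_1,\alpha A_2)=\sqrt\alpha$, and an optimal periodic product would give one for $(B_1,B_2)$. The ratio is $1/2$ for every $\alpha>0$, and the finiteness property fails for every $\alpha>0$.
\end{example}

The second shows that Theorem~\ref{th:scale} is false for infinite compact sets.

\begin{example}
Let $v_y:=(\cos y,\sin y)^{\mathsf T}$ and put
\[
\mathsf B_0:=\{v_yv_y^{\mathsf T}\colon0\leq y\leq1\},\qquad
\mathsf B_1:=\{v_{y-1/2}v_y^{\mathsf T}\colon\tfrac12\leq y\leq1\}.
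\]
A product of length $n$ with $\gamma n$ factors from $\mathsf B_1$ has norm $\prod_j\cos\delta_j$, where $|\delta_j|\leq1$ and $\sum_j\delta_j=\gamma n/2+O(1)$. For every $\gamma\in[0,1]$ there is an infinite product with all $\delta_j=\gamma/2$, obtained by adding $\gamma/2$ repeatedly modulo $1/2$. Since $\log\cos$ is concave,
\[
\log\varrho(\mathsf B_0\cup e^t\mathsf B_1)=\max_{0\leq\gamma\leq1}\big(\gamma t+\log\cos(\gamma/2)\big).
\]
For small $t>0$ the optimal ratio is $2\arctan2t$, which is smooth and strictly increasing.
\end{example}

\begin{remark}
The exceptional set in Theorem~\ref{th:rotate} need not be empty, since the counterexample of \cite{HMST} satisfies the hypotheses. Positivity of the determinants is essential to Lemma~\ref{le:schur}. A matrix with negative determinant exchanges the inside and the outside of the unit circle, and the continuation of $u$ and $s$ to $z=0$ is then no longer available.
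\end{remark}

\end{document}
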